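# Minimax Regret for Logistic Regression with Categorical Features: The Optimal Range and the Next Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider logistic regression in a fixed dimension $d$, with unrestricted weights and $N$ distinct feature vectors presented over $T$ rounds. Jacquet, Shamir and Szpankowski (2021) gave the maximal minimax regret as $\frac d2\log(T/2\pi)+\log\mathcal V+O(N/\sqrt T)$ for $N=o(\sqrt T)$, where $\mathcal V$ is the Fisher volume of the model. We improve both the range and the precision of this formula.

If every feature vector occurs at least $n$ times, we prove that the error is $O(n^{-1/2}\log^d n)$, uniformly in $N$ and in the feature values. For comparable frequencies the formula therefore holds for all $N=o(T)$. This range is optimal, and the error bound is optimal up to its logarithmic factor. For fixed feature vectors we also determine the next term:
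$$\frac d2\log\frac T{2\pi}+\log\mathcal V+\frac{\sqrt{2\pi}}{3}\,\frac{\mathcal A}{\mathcal V\sqrt T}+o(T^{-1/2}),$$
where $\mathcal A$ is the Fisher area of the boundary of the model. Both expansions extend to non-binary labels.

## 1. Introduction

In online logistic regression a learner assigns probabilities to labels, one round at a time, and pays the logarithmic loss. Its *regret* is the amount by which its total loss exceeds that of the best weight vector in hindsight. For a given feature sequence, the *maximal minimax regret* is the smallest regret that can be guaranteed against all label sequences. By Shtarkov (1987), it is the logarithm of the sum of the maximized likelihoods.

Jacquet, Shamir and Szpankowski (2021) evaluated this sum for categorical features. Their main theorem gives the logarithmic and constant terms, with error $O(N/\sqrt T)$, when the number of distinct feature vectors is $N=o(\sqrt T)$. They replace each of $N$ binomial distributions by a normal one, so the error accumulates with $N$. The normal approximation also deteriorates at large weights, where some labels become rare.

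In this paper we ask how large $N$ can really be, and what the error term really is. Theorem 1 bounds the error in terms of the dimension and the smallest number of repetitions alone. For comparable frequencies it extends the range to $N=o(T)$, and Proposition 2 shows that no larger range is possible. Theorem 3 finds the exact coefficient of $T^{-1/2}$ for every fixed set of feature vectors. This term comes entirely from weights of order $\log T$, where the normal approximation fails. Theorem 5 treats non-binary labels and covers every exponential family on a finite alphabet.

We now review earlier work, beginning with information theory. The Fisher volume formula for regular models is due to Rissanen (1996). For memoryless sources, Xie and Barron (2000) studied the role of the boundary of the simplex, and Szpankowski (1998) obtained a full expansion by generating functions. Theorem 5 recovers his coefficient of $T^{-1/2}$ as a special case. Dowty (2015) derived higher-order terms for exponential families under Cramér's condition, with the estimator confined to a compact set. That setting excludes discrete labels and has no $T^{-1/2}$ term. For Gaussian location models with a convex parameter set, Mourtada (2023) expressed the Shtarkov integral through intrinsic volumes, one of which is a surface area.

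For logistic regression, Dowty (2014) proved that the Fisher volume is finite and depends discontinuously on the features. Jacquet, Shamir and Szpankowski (2022) used Fourier methods to study general feature values and growing dimension. Proposition 2 shows that, with unrestricted weights, the volume formula cannot hold uniformly over all feature sequences. For random features and large weights, see Drmota, Jacquet, Wu and Szpankowski (2026) and Drmota, Jacquet and Szpankowski (2026). Chardon, Pathak and Zhivotovskiy (2026) bounded the Shtarkov sum of every design by $\sum_{i\le d}\binom Ti$. To our knowledge, neither a vanishing error uniform in the feature values nor the coefficient of $T^{-1/2}$ for general categorical features was known. Our results concern fixed dimension only.

## 2. Problem Formulation and Notation

Let $a_1,\dots,a_N$ be vectors spanning $\mathbb R^d$. The feature sequence $\mathbf x^T$ contains $a_j$ exactly $T_j\ge1$ times. We write
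$$T=\sum_jT_j,\qquad \alpha_j=T_j/T,\qquad n=\min_jT_j .$$
Logarithms are natural. Put $p(u)=(1+e^{-u})^{-1}$ and $q(u)=1-p(u)$. A weight vector $w\in\mathbb R^d$ gives the labels $y\in\{-1,1\}^T$ the probability $P_w(y)=\prod_tp(y_t\langle \mathbf x_t,w\rangle)$.

Let $\hat P(y)=\sup_wP_w(y)$. The maximal minimax regret and the Shtarkov sum $S$ satisfy
$$r^*(\mathbf x^T)=\min_Q\max_y\log\frac{\hat P(y)}{Q(y)}=\log S,\qquad S=\sum_y\hat P(y).$$
The normalized Fisher volume is
$$\mathcal V=\int_{\mathbb R^d}\det\Big(\sum_j\alpha_j\,p(\langle a_j,w\rangle)\,q(\langle a_j,w\rangle)\,a_ja_j^\top\Big)^{1/2}dw. \tag{1}$$
We study the remainder
$$\Delta=r^*(\mathbf x^T)-\frac d2\log\frac T{2\pi}-\log\mathcal V .$$

We need one classical fact about the Bernoulli Shtarkov sum $S^{\rm B}_n=\sum_k\binom nk(k/n)^k(1-k/n)^{n-k}$. It equals one plus Ramanujan's $Q$-function, so that
$$S^{\rm B}_n=1+\frac{n!\,e^n}{2n^n}-\theta_n,\qquad \tfrac13\le\theta_n\le\tfrac12,\qquad\theta_n\to\tfrac13$$
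(see Flajolet et al., 1995; Szpankowski, 1998). Stirling's bounds $1\le n!e^n/(n^n\sqrt{2\pi n})\le e^{1/(12n)}$ then give
$$\tfrac12\le S^{\rm B}_n-\sqrt{\pi n/2}\le\tfrac45\quad(n\ge1),\qquad S^{\rm B}_n-\sqrt{\pi n/2}\to\tfrac23. \tag{2}$$

## 3. Main Results

Our approach is to write $S$ exactly as the integral of a bounded density against Fisher volume. The density is close to $(2\pi)^{-d/2}$ wherever the $d$-dimensional sufficient statistic is nearly normal, so no individual binomial has to be approximated. A dilation of the weight space shows that the other weights occupy a small fraction of the volume. This leads to the first result. All three theorems are proved in Section 4.

**Theorem 1** *For every $d$ there are constants $C$ and $n_0$ with the following property. For all $N$, all feature vectors spanning $\mathbb R^d$, and all counts with $n\ge n_0$,*
$$\Big|r^*(\mathbf x^T)-\frac d2\log\frac T{2\pi}-\log\mathcal V\Big|\le\frac C{\sqrt n}\,\min\Big\{\log^dn,\ \binom Nd^{1/2}\Big\}. \tag{3}$$

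Nothing is assumed about the norms, separation or conditioning of the feature vectors, and they may change with $T$.

**Large $N$.** Suppose that $n\ge cT/N$ for a constant $c>0$. Then
$$\Delta=O\big(\sqrt{N/T}\,\log^d(T/N)\big)=o(1)\qquad\text{for all }N=o(T).$$
The bound (3) is $O(N/\sqrt T)$ if $d=1$ or $N$ is bounded, and it is $o(N/\sqrt T)$ once $N/\log^{2d}T\to\infty$. In the remaining polylogarithmic range of $N$ it exceeds $N/\sqrt T$ by at most a factor $O(\log^dT)$.

The range $N=o(T)$ and the rate $\sqrt{N/T}$ cannot be improved.

**Proposition 2** *Let $n\ge1$. Suppose that $N\ge d\ge2$, or that $d=1$ and $N\ge10$. There are $N$ distinct feature vectors such that, with $T_1=\dots=T_N=n$,*
$$|\Delta|\ge\frac1{15}\sqrt{N/T}.$$

We do not know whether the factor $\log^dn$ in (3) is necessary.

**Rare features.** For $d\ge2$ some condition on the counts is needed. If the $a_j$ are the coordinate vectors and $T_1=1$, then (2) gives $\Delta\ge\frac12\log(8/\pi)$ for every $T$.

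Rare features are harmless when they carry little volume. Fix $k\ge n_0$. Let $V^+$ be the value of $T^{d/2}\mathcal V$ after all counts below $k$ are raised to $k$. Let $V^-$ be its value after those features are deleted, and assume that the remaining ones span $\mathbb R^d$. Both $S$ and $T^{d/2}\mathcal V$ are nondecreasing in each count, so Theorem 1 gives
$$|\Delta|\le\log(V^+/V^-)+O(k^{-1/2}\log^dk).$$
For $d=1$ and nonzero features, the triangle and Minkowski inequalities give $V^+\le V^-+\pi N\sqrt k$ and $V^-\ge\pi\sqrt{T-Nk}$. In that case $\Delta\to0$ for $N=o(\sqrt T)$ with arbitrary counts.

**The next term.** Let $H$ be a linear hyperplane spanned by feature vectors. Define $\mathcal V_H$ by (1) in the $(d-1)$-dimensional space $H$, keeping only the vectors $a_j\in H$ with their original $\alpha_j$. For $d=1$, take $H=\{0\}$ and $\mathcal V_H=1$. Put
$$\mathcal A=2\sum_H\mathcal V_H .$$
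The factor 2 counts the two directions normal to $H$ in which $w$ can escape to infinity.

**Theorem 3** *Fix $a_1,\dots,a_N$ spanning $\mathbb R^d$, and fix $\alpha_0>0$. As $T\to\infty$, uniformly over counts with all $\alpha_j\ge\alpha_0$,*
$$r^*(\mathbf x^T)=\frac d2\log\frac T{2\pi}+\log\mathcal V+\frac{\sqrt{2\pi}}3\,\frac{\mathcal A}{\mathcal V\sqrt T}+o(T^{-1/2}).$$

**Special cases.** Since $\int\sqrt{p(u)q(u)}\,du=\pi$, the area is often explicit.

**Corollary 4** *If $d=1$, then under the assumptions of Theorem 3,*
$$S=\mathcal V\sqrt{T/2\pi}+\tfrac23+o(1),$$
*whatever the feature values. If every $d$ of the feature vectors are linearly independent, then*
$$\mathcal A=2\pi^{d-1}\sum_{j_1<\dots<j_{d-1}}\sqrt{\alpha_{j_1}\cdots\alpha_{j_{d-1}}}.$$

### 3.1. Extension to non-binary labels

Let there be $m$ labels. In a round with the $j$-th feature vector, let label $\ell$ have probability
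$$p_{j\ell}(w)=\frac{e^{\langle z_{j\ell},w\rangle}}{\sum_{k=1}^me^{\langle z_{jk},w\rangle}},\qquad w\in\mathbb R^D. \tag{4}$$
We assume only that the differences $z_{jk}-z_{j\ell}$ span $\mathbb R^D$. Softmax regression is the case $D=d(m-1)$ with $z_{jm}=0$, where for $\ell<m$ the vector $z_{j\ell}$ has $a_j$ in block $\ell$ and zeros elsewhere. For $m=2$ this is the model of Section 2. Define
$$\Lambda(w)=\sum_jT_j\log\sum_\ell e^{\langle z_{j\ell},w\rangle},\qquad I=\nabla^2\Lambda,\qquad J=\sqrt{\det I},\qquad V=\int J=T^{D/2}\mathcal V .$$

For $\nu\in\mathbb R^D$, the *gap* of label $\ell$ at feature $j$ is
$$g_{j\ell}(\nu)=\max_k\langle z_{jk},\nu\rangle-\langle z_{j\ell},\nu\rangle .$$
We call $\nu\neq0$ a *facet direction* if its smallest positive gap is 1 and the differences $z_{jk}-z_{j\ell}$ with $g_{jk}(\nu)=g_{j\ell}(\nu)=0$ span $\nu^\perp$. These finitely many vectors are the outer facet normals of the polytope $\sum_j\operatorname{conv}\{z_{j1},\dots,z_{jm}\}$. For $x\in\nu^\perp$ put
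$$\Lambda_\nu(x)=\sum_j\alpha_j\log\sum_{\ell:\,g_{j\ell}(\nu)=0}e^{\langle z_{j\ell},x\rangle},\qquad J_\nu=\sqrt{\det\nabla^2\Lambda_\nu},\qquad \mathcal A=\sum_\nu\int_{\nu^\perp}J_\nu .$$
The sum is over facet directions, and each integral equals 1 when $D=1$. For binary logistic regression this agrees with the earlier definition of $\mathcal A$.

**Theorem 5** *Consider the model (4).*

*(a) With a constant $C$ depending only on $D$ and $m$, for all $n\ge1$,*
$$\Big|\frac{S}{(T/2\pi)^{D/2}\mathcal V}-1\Big|\le C\,\frac{\log^D(en)}{\sqrt n}.$$

*(b) For fixed vectors $z_{j\ell}$, as $T\to\infty$ and uniformly over $\alpha_j\ge\alpha_0>0$,*
$$S=\Big(\frac T{2\pi}\Big)^{D/2}\mathcal V+\frac13\Big(\frac T{2\pi}\Big)^{(D-1)/2}\mathcal A+o\big(T^{(D-1)/2}\big).$$

For a memoryless source on $m$ letters, $\mathcal V=\pi^{m/2}/\Gamma(\frac m2)$ and $\mathcal A=m\pi^{(m-1)/2}/\Gamma(\frac{m-1}2)$. The coefficient of $T^{-1/2}$ in the regret is then $\sqrt2\,m\,\Gamma(\frac m2)/\big(3\Gamma(\frac{m-1}2)\big)$, in agreement with Szpankowski (1998).

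## 4. Analysis

We work with the model (4). Except in Section 4.2, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $D$ and $m$. We write $\operatorname{Vol}(U)=\int_UJ$, which is invariant under affine changes of coordinates, and $\varphi(x)=e^x-1-x$. Put
$$F_y(w)=\log\frac{\hat P(y)}{P_w(y)},\qquad K_w(\xi)=\Lambda(w+\xi)-\Lambda(w)-\langle\nabla\Lambda(w),\xi\rangle .$$
The function $F_y$ differs from $\Lambda$ by an affine function and has infimum zero. The quantity $K_w(\xi)$ is the divergence $\mathrm{KL}(P_w\|P_{w+\xi})$. It also equals $\log\mathbf E_we^{\langle Z,\xi\rangle}$, where $Z=\nabla_w\log P_w(Y)$ is the score at $w$.

A *pair* $b$ consists of a feature index $j=j(b)$ and two labels $k<\ell$. Let $u_b=z_{jk}-z_{j\ell}$ and $v_b=p_{jk}p_{j\ell}$. As in Dowty (2014), we use the Cauchy–Binet formula:
$$I=\sum_bT_{j(b)}v_b\,u_bu_b^\top,\qquad J^2=\sum_BJ_B^2,\qquad J_B=|\det(u_b)_{b\in B}|\prod_{b\in B}\sqrt{T_{j(b)}v_b}. \tag{5}$$
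Here $B$ ranges over sets of $D$ pairs. Since $v_b(w)\le e^{-|\langle u_b,w\rangle|}$, the volume $V$ is finite.

The first lemma is proved in Appendix A.

**Lemma 6** *Let $G$ be bounded below, with $G-\Lambda$ affine. For every $\tau>0$, we have $\operatorname{Vol}\{G\le\inf G+\tau\}\ge c(D,\tau)>0$.*

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Define
$$\rho(y)=\int\chi(F_y)J,\qquad \sigma(w)=\sum_y\hat P(y)\frac{\chi(F_y(w))}{\rho(y)}=\mathbf E_w\frac{e^{F_Y(w)}\chi(F_Y(w))}{\rho(Y)}.$$
Lemma 6 gives $\rho\ge c$. Consequently
$$S=\int\sigma J,\qquad 0\le\sigma\le C. \tag{6}$$
Averaging over parameters near the estimator is an idea found in Rissanen (1996) and Dowty (2015). The version (6) is exact and does not require the estimator to exist.

Next we measure how nearly normal the model is at $w$. The *standard coordinates at $w$* have origin $w$ and make $I(w)$ the identity matrix. In these coordinates let
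$$\lambda_{j\ell}=T_jp_{j\ell}(w),\qquad x_{j\ell}=z_{j\ell}-\sum_kp_{jk}(w)z_{jk},\qquad s_{j\ell}=|x_{j\ell}|.$$
Then $\sum\lambda_{j\ell}s_{j\ell}^2=D$, and
$$K_w(\xi)=\sum_jT_j\log(1+\epsilon_j(\xi)),\qquad \epsilon_j(\xi)=\sum_\ell p_{j\ell}(w)\,\varphi(\langle x_{j\ell},\xi\rangle). \tag{7}$$
Define $R=R(w)>0$ and $\bar R$ by
$$\sum_{j,\ell}\lambda_{j\ell}s_{j\ell}^2\,(e^{Rs_{j\ell}}-1)=1,\qquad \bar R=\min\big\{R,\sqrt{n/(D+1)}\big\}. \tag{8}$$
Let $\sigma_0=(2\pi)^{-D/2}$. The second lemma is proved in Appendix B.

**Lemma 7** *For every $w$, $|\sigma(w)-\sigma_0|\le C\min\{1,\bar R^{-2}\}$. Moreover, there is $r_0=r_0(D)$ such that the following holds whenever $\bar R\ge r_0$. We have $\sigma(w)\ge\sigma_0/2$, and every $y$ with $F_y(w)\le2$ satisfies, in standard coordinates at $w$,*
$$|Z|\le3,\qquad F_y(\xi)\ge|\xi|\quad\text{for }|\xi|\ge10.$$

### 4.1. Proof of Theorem 1 and Theorem 5(a)

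By (6) and Lemma 7, we must bound the volume on which $R$ is small. Let $J^{\le\delta}(w)$ be the square root of the sum of $J_B(w)^2$ over those $B$ that contain a pair with $v_b(w)\le\delta$.

A very long feature vector can make $R(w)$ small while contributing almost nothing to $I(w)$. The next proof finds a nearby region where such vectors do contribute.

**Lemma 8** *For $0<r\le c\sqrt n$,*
$$\operatorname{Vol}\{r/2<R\le r\}\le C\int J^{\le Cr^2/n}.$$

**Proof.** *Step 1: rescaling the counts.* We show below that there is a constant $n_1\ge1$ such that
$$\operatorname{Vol}\{r_0\le R\le12r_0\}\le C\int J^{\le C/n}\qquad\text{whenever }n\ge n_1. \tag{9}$$
To deduce the lemma, put $t=16r_0^2/r^2$ and choose $c$ so that $tn\ge n_1$. The counts $\tilde T_j=\lceil tT_j\rceil$ lie in $[tT_j,2tT_j]$.

Let $\phi(R)$ be the sum in (8), and let $\tilde\phi$ be its analogue for the new counts. Each $s_{j\ell}^2$ is multiplied by a number in $[1/(2t),1/t]$, and each $\lambda_{j\ell}s_{j\ell}^2$ by a number in $[1/2,2]$. Since $\phi$ is convex and $\phi(0)=0$,
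$$\phi(x/\sqrt{8t})\le\tfrac12\phi(x/\sqrt{2t})\le\tilde\phi(x)\le2\phi(x/\sqrt t)\le\phi(2x/\sqrt t).$$
Hence $\sqrt tR/2\le\tilde R\le3\sqrt tR$, and $r/2<R\le r$ implies $r_0\le\tilde R\le12r_0$. Also $J\le t^{-D/2}\tilde J$ and $\tilde J^{\le\delta}\le(2t)^{D/2}J^{\le\delta}$. Applying (9) to the new counts gives the lemma.

*Step 2: reduction to one label sequence.* Take $n_1\ge(D+1)r_0^2$, so that $\bar R\ge r_0$ on $A=\{r_0\le R\le12r_0\}$. Let $\mathcal Y$ consist of the $y$ with $F_y(w)\le2$ for some $w\in A$. Lemma 7 and the definition of $\sigma$ give
$$\frac{\sigma_0}2\operatorname{Vol}(A)\le\int_A\sigma J\le\sum_{y\in\mathcal Y}\hat P(y).$$
Since $\sum_y\hat P(y)e^{-F_y}=1$ everywhere, (9) will follow from
$$\int e^{-F_y}J^{\le C/n}\ge c\qquad(y\in\mathcal Y). \tag{10}$$
Fix such a $y$ and a corresponding $w\in A$. Use standard coordinates at $w$ and write $K=K_w$. Thus
$$F_y(\xi)=F_y(0)-\langle Z,\xi\rangle+K(\xi),\qquad F_y(0)\le2,\quad|Z|\le3. \tag{11}$$
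By (7), $1\le1+\epsilon_j(\xi)\le e^{K(\xi)}$. Therefore
$$e^{\langle x_{j\ell},\xi\rangle-K(\xi)}\le\frac{p_{j\ell}(\xi)}{p_{j\ell}(0)}\le e^{\langle x_{j\ell},\xi\rangle}. \tag{12}$$

*Step 3: finding the region.* Define $s_0>0$ by $D(e^{12r_0s_0}-1)=1/2$, and call $(j,\ell)$ *steep* if $s_{j\ell}\ge s_0$. Let $\sum'$ denote a sum over steep indices. Then $\sum'\lambda_{j\ell}\le D/s_0^2$ and $\sum'\lambda_{j\ell}s_{j\ell}\le D/s_0$.

The other indices contribute at most $1/2$ to (8). Since $s^2\le e^s$ for $s\ge0$, it follows that
$$\textstyle\sum'\lambda_{j\ell}e^{(12r_0+1)s_{j\ell}}\ge\frac12 .$$
Put $M(\xi)=\sum'\lambda_{j\ell}e^{\langle x_{j\ell},\xi\rangle}$ and $L=\sqrt D(12r_0+1)$. Every $x_{j\ell}$ has a coordinate of modulus at least $s_{j\ell}/\sqrt D$. So $M\ge1/(4D)$ at one of the $2D$ points $\pm Le_i$, where the $e_i$ are the coordinate vectors.

Let $\xi_0$ be the first point with $M\ge1/(4D)$ on the segment from 0 to that point. Since $M(0)\le C$, we have $M(\xi_0)\le C$. Separating the steep indices in (7) gives
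$$K(\xi_0)\le\sum\lambda_{j\ell}\,\varphi(\langle x_{j\ell},\xi_0\rangle)\le M(\xi_0)+LD/s_0+DL^2e^{Ls_0}\le C.$$
By (11), $F_y(\xi_0)\le C_1$ for a constant $C_1$. By (12), the expected number of steep labels, $\mu(\xi)=\sum'T_jp_{j\ell}(\xi)$, satisfies $c\le\mu(\xi_0)\le C$.

The triangle inequality and the bound $\sum_\ell(\sqrt{p_\ell}-\sqrt{p'_\ell})^2\le\mathrm{KL}(p\|p')$ give
$$\big(\sqrt{\mu(\xi)}-\sqrt{\mu(\xi_0)}\big)^2\le K_{\xi_0}(\xi-\xi_0).$$
For a small constant $\tau\le1/2$, set
$$G(\xi)=(1-\tau)K_{\xi_0}(\xi-\xi_0)+\tau F_y(\xi),\qquad U=\{G\le\inf G+\tau\}.$$
Since $\inf G\le G(\xi_0)\le\tau C_1$, on $U$ we have $F_y\le C_1+1$ and $K_{\xi_0}(\xi-\xi_0)\le2\tau(C_1+1)$. Choose $\tau$ small enough that $\mu\ge\mu(\xi_0)/4$ on $U$. Lemma 6, Lemma 7 and (11) now give
$$\operatorname{Vol}(U)\ge c,\qquad\text{and on }U:\quad c\le\mu(\xi)\le C,\quad F_y(\xi)+|\xi|+K(\xi)\le C. \tag{13}$$

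*Step 4: the determinant on $U$.* Fix $\xi\in U$. Split the sum for $I(\xi)$ in (5) as $I_1+I_2$, where $I_1$ contains the pairs that involve a steep index. Those pairs have $v_b(\xi)\le\mu(\xi)/n\le C/n$. By (12) and (13), all other pairs have $v_b(\xi)\le Cv_b(0)$. Hence $I_2\preceq C\,\mathrm{Id}$.

Increase $n_1$ so that $n_1\ge8D/s_0^2$. For each $j$, Markov's inequality shows that the labels $k$ with $s_{jk}\le s_0/2$ have total probability at least $1/2$ at the origin. By (12) and (13), they have total probability at least $c$ at $\xi$. Pairing such a label with a steep one gives $|u_b|\ge s_0/2$. Therefore $\operatorname{tr}I_1\ge c\mu(\xi)\ge c$.

It follows that some unit vector $f$ satisfies $f^\top I_2f\le(1-c)f^\top If$. All eigenvalues of $I^{-1/2}I_2I^{-1/2}$ lie in $[0,1]$, and one is at most $1-c$. By (5),
$$(J^{\le C/n})^2\ge\det I-\det I_2\ge cJ^2\quad\text{on }U.$$
Together with (13), this proves (10). ∎

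**Lemma 9** *For $0<\delta\le1$,*
$$\int J^{\le\delta}\le2m^D\sqrt\delta\,\log^D(e/\delta)\,V.$$
*For binary logistic regression, also $\int J^{\le\delta}\le C\sqrt\delta\,\binom Nd^{1/2}V$.*

**Proof.** For $0<\theta\le1$,
$$p_{j\ell}(\theta w)=\frac{p_{j\ell}(w)^\theta}{\sum_kp_{jk}(w)^\theta}\ge\frac{p_{j\ell}(w)^\theta}m .$$
Thus $v_b(w)\le m^2v_b(w)^{1-\theta}v_b(\theta w)$. Term by term in (5), this gives
$$J^{\le\delta}(w)\le m^D\delta^{(1-\theta)/2}J(\theta w).$$
The right side has integral $m^D\delta^{(1-\theta)/2}\theta^{-D}V$. Taking $\theta=1/\log(e/\delta)$ proves the first bound.

In the binary case, $\int_{\{pq\le\delta\}}\sqrt{pq}\,du\le C\sqrt\delta$. Using the variables $\langle u_b,w\rangle$, $b\in B$, we see that the set where some $v_b\le\delta$ carries at most a fraction $C\sqrt\delta$ of $\int J_B$. The second bound follows because $\sum_BJ_B\le\binom Nd^{1/2}J$. ∎

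We now finish the proof. By (6) and Lemma 7,
$$|S-\sigma_0V|\le C\int\min\{1,\bar R^{-2}\}\,J .$$
Take $r_1=c\sqrt n$ so small that Lemma 8 applies for $r\le r_1$ and its parameter $Cr^2/n$ is at most 1. The set $\{R>r_1\}$ contributes at most $CV/n$. By Lemmas 8 and 9, the sets $\{r/2<R\le r\}$ with $r=r_1,r_1/2,r_1/4,\dots$ together contribute at most
$$C\,\frac{\log^D(en)}{\sqrt n}\,V\sum_r\min\{r,r^{-1}\}(1+|\log r|)^D\le C\,\frac{\log^D(en)}{\sqrt n}\,V.$$
This proves Theorem 5(a). For binary labels, the second bound of Lemma 9 gives the same estimate with $\binom Nd^{1/2}$ in place of $\log^D(en)$. Taking logarithms for $n\ge n_0$ proves Theorem 1. ∎

### 4.2. Proof of Theorem 3 and Theorem 5(b)

Constants in this subsection may depend on the $z_{j\ell}$ and on $\alpha_0$. Both $\mathcal V$ and $\mathcal A$ are positive and continuous in the proportions. By compactness, it suffices to treat sequences along which every $\alpha_j$ converges. We evaluate
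$$S-\sigma_0V=\int(\sigma-\sigma_0)J .$$

*Step 1: localization.* Given $w$, choose a most likely label $k_j$ for each $j$, and put $u_{j\ell}=z_{jk_j}-z_{j\ell}$. Then $g_{j\ell}(w)=\langle u_{j\ell},w\rangle$ and $e^{-g_{j\ell}(w)}/m\le p_{j\ell}(w)\le e^{-g_{j\ell}(w)}$. The matrix $I(w)$ lies between two constant multiples of
$$T\sum_{j,\ell}e^{-g_{j\ell}(w)}u_{j\ell}u_{j\ell}^\top .$$
For the lower bound, keep in (5) the pairs containing $k_j$. For the upper bound, bound each covariance by the second moment about $z_{jk_j}$.

Scan the $u_{j\ell}$ in order of increasing gap, keeping each one that is independent of those already kept. This gives a basis $f_1,\dots,f_D$ with gaps $0\le\gamma_1\le\dots\le\gamma_D$, whose sum is minimal among all bases. Hence
$$J\le CT^{D/2}e^{-(\gamma_1+\dots+\gamma_D)/2},\qquad I\succeq cTe^{-\gamma_D}\,\mathrm{Id}.$$
By (8), $R\ge\log(1+1/D)/\max s_{j\ell}$, so $\bar R^2\ge cTe^{-\gamma_D}$. Lemma 7 now gives
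$$|\sigma-\sigma_0|\,J\le CT^{(D-1)/2}e^{-h/2},\qquad h=\gamma_1+\dots+\gamma_{D-1}+|\gamma_D-\log T|. \tag{14}$$
There are finitely many possible bases, and for each of them $w\mapsto(\langle f_i,w\rangle)_i$ is a linear isomorphism. So the integral of (14) is $O(T^{(D-1)/2})$, and its integral over $\{h>L\}$ is $O(e^{-L/4}T^{(D-1)/2})$.

Suppose that $h\le L$. Then $w=\nu\log T+O(L)$, where $\nu$ is determined by $\langle f_i,\nu\rangle=0$ for $i<D$ and $\langle f_D,\nu\rangle=1$. We claim that, for fixed $L$ and large $T$, this $\nu$ is a facet direction.

The numbers $\langle u_{j\ell},\nu\rangle$ come from a fixed finite set, and $\langle u_{j\ell},w\rangle\ge0$. For large $T$ they are therefore nonnegative, and so equal $g_{j\ell}(\nu)$. The vectors $f_1,\dots,f_{D-1}$ have gap zero at $\nu$ and span $\nu^\perp$. If $g_{j\ell}(\nu)>0$, the scanning rule gives $g_{j\ell}(w)\ge\gamma_D$, and hence $g_{j\ell}(\nu)\ge1$ for large $T$. This proves the claim.

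Thus, up to an arbitrarily small multiple of $T^{(D-1)/2}$, the integral comes from balls of fixed radius around the points $\nu\log T$, with $\nu$ a facet direction. These balls are disjoint for large $T$.

*Step 2: volume near a facet.* Fix $\nu$ and write $g_{j\ell}=g_{j\ell}(\nu)$. Use the coordinates $w=(\log T-s)\nu+x$, with $x\in\nu^\perp$. Up to an affine function, $\Lambda$ equals $T\Lambda_\nu(x)+\Gamma_T(x,s)$, where
$$\Gamma_T=\sum_jT_j\log\Big(1+\sum_{\ell:\,g_{j\ell}>0}(e^s/T)^{g_{j\ell}}c_{j\ell}(x)\Big),\qquad c_{j\ell}(x)=\frac{e^{\langle z_{j\ell},x\rangle}}{\sum_{k:\,g_{jk}=0}e^{\langle z_{jk},x\rangle}}.$$
Using the limiting proportions, put
$$\lambda(x,s)=e^s\sum_{j,\ell:\,g_{j\ell}=1}\alpha_jc_{j\ell}(x)>0 .$$
For $x$ bounded and $s$ bounded above, $\Gamma_T-\lambda$ and its derivatives of order at most two are uniformly $o(1)e^s$. The Hessian of $\Lambda$ therefore has $xx$ block $T\nabla^2\Lambda_\nu+O(e^s)$, mixed block $O(e^s)$, and $ss$ entry $(1+o(1))\lambda$. In these coordinates, uniformly on the same sets,
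$$J=(1+o(1))\,T^{(D-1)/2}J_\nu(x)\sqrt{\lambda(x,s)}. \tag{15}$$

*Step 3: the limit of $\sigma$.* Fix $(x,s)$ and let $\lambda=\lambda(x,s)$. Parametrize the weights by $(\eta,t)$ through
$$\big(x+(T\nabla^2\Lambda_\nu(x))^{-1/2}\eta,\ s+t\big).$$
Then $K_w(\eta,t)\to|\eta|^2/2+\lambda\varphi(t)$ locally uniformly. The score has the form $(Z_T,\kappa_T-\partial_s\Gamma_T)$, where $\kappa_T$ is the sum of the gaps of the $T$ observed labels.

Convergence of moment generating functions shows that $(Z_T,\kappa_T)$ converges in law to $(Z_\infty,\kappa)$. Here $Z_\infty$ is standard normal in $\mathbb R^{D-1}$, and $\kappa$ is an independent Poisson variable of mean $\lambda$. By Skorokhod's representation we may take the convergence to be almost sure. Then, locally uniformly,
$$H_T(\eta,t):=F_Y(\eta,t)-F_Y(0,0)\ \to\ H(\eta,t):=\tfrac12|\eta|^2-\langle Z_\infty,\eta\rangle+\lambda(e^t-1)-\kappa t .$$
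Note that $F_Y=H_T-\inf H_T$, so $\chi(F_Y)$ vanishes outside $\{H_T\le2\}$.

If $\kappa\ge1$, then $H$ is coercive. By convexity, the sets $\{H_T\le2\}$ eventually lie in one compact set.

If $\kappa=0$, then eventually $\kappa_T=0$, because $\kappa_T$ takes no value in $(0,1)$. In that case
$$H_T=H_T^0(\eta)+\Gamma_T(\eta,t)-\Gamma_T(0,0),$$
where $H_T^0$ is convex and tends to $|\eta|^2/2-\langle Z_\infty,\eta\rangle$. The function $\Gamma_T$ is nonnegative and increasing in $t$. So the sets $\{H_T\le2\}$ eventually lie in one set of the form $\{|\eta|\le L',\ t\le L'\}$. On such a set $H_T\to H$ uniformly.

In both cases, (15) shows that the volume element on the relevant set is $(1+o(1))\sqrt{\lambda e^t}\,d\eta\,dt$, which is integrable there. Consequently
$$F_Y(w)\to-\inf H,\qquad\rho(Y)\to\int\chi(H-\inf H)\sqrt{\lambda e^t}\,d\eta\,dt .$$
The random variable whose mean defines $\sigma$ is uniformly bounded. Hence $\sigma(w)\to\sigma_\infty(\lambda)$, where the function $\sigma_\infty$ depends only on $D$ and $\chi$.

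*Step 4: the constant.* On each ball from Step 1, bounded convergence applies to
$$T^{-(D-1)/2}(\sigma-\sigma_0)J\to J_\nu(x)\sqrt\lambda\,(\sigma_\infty(\lambda)-\sigma_0).$$
The limit is integrable over all $(x,s)$, by (14) and Fatou's lemma. Let the radius of the balls tend to infinity, and substitute $ds=d\lambda/\lambda$ for fixed $x$. We obtain
$$S=\sigma_0V+\beta_D\,T^{(D-1)/2}\mathcal A+o(T^{(D-1)/2}),\qquad\beta_D=\int_0^\infty(\sigma_\infty(\lambda)-\sigma_0)\frac{d\lambda}{\sqrt\lambda}.$$

Since $\beta_D$ is the same for every model of dimension $D$, one example determines it. Take binary labels and the $D$ coordinate vectors, each repeated $n$ times. Then $V=(\pi\sqrt n)^D$ and $T^{(D-1)/2}\mathcal A=2D(\pi\sqrt n)^{D-1}$. By (2),
$$S=(S^{\rm B}_n)^D=\sigma_0V+\big(\tfrac{2D}3+o(1)\big)(\pi n/2)^{(D-1)/2}.$$
Thus $\beta_D=\frac13(2\pi)^{-(D-1)/2}$. This proves Theorem 5(b), and taking logarithms proves Theorem 3. ∎

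### 4.3. Proof of Proposition 2

Let $d\ge2$. Take $a_j=e_j$ for $j<d$, and let the other vectors be distinct multiples of $e_d$ that tend to $e_d$. The volume converges by dominated convergence, and $S$ is lower semicontinuous in the features. The limiting model is a product of $d$ Bernoulli models, at least one of which has exactly $n$ rounds. By (2),
$$\liminf e^\Delta\ge1+(2\pi n)^{-1/2}.$$
So $\Delta\ge1/(15\sqrt n)$ for features close enough to the limit.

Let $d=1$. For every $y$ the function $P_w(y)$ is unimodal in $w$, so
$$2\hat P(y)=P_{-\infty}(y)+P_{+\infty}(y)+\int|\partial_wP_w(y)|\,dw .$$
Let $k_j$ count the positive labels at $a_j$. Summing over $y$ and using the triangle inequality gives
$$S=1+\frac12\int\mathbf E_w\Big|\sum_ja_j\big(k_j-np(a_jw)\big)\Big|\,dw\le1+N(S^{\rm B}_n-1).$$
The last step evaluates each summand by the same identity with $N=1$. By (2), $S\le N(\sqrt{\pi n/2}-1/10)$ for $N\ge10$.

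Now take $a_j=\varepsilon^j$, the design used by Dowty (2014) to maximize the volume. The sets $\{\sqrt\varepsilon<|a_jw|<1/\sqrt\varepsilon\}$ are disjoint. Keeping only feature $j$ on the $j$-th set gives $\liminf_{\varepsilon\to0}V\ge N\pi\sqrt n$. Therefore
$$\limsup_{\varepsilon\to0}e^\Delta\le1-\frac1{10\sqrt{\pi n/2}},$$
and $\Delta\le-1/(15\sqrt n)$ for small $\varepsilon$. ∎

## Appendix A: Volume of Sublevel Sets

We prove Lemma 6. The argument adapts Alexandrov's method of measuring the image of a gradient map. We replace the gradient by the mean of a clipped score, as in Huber (1964), and bound its Jacobian by the Cramér–Rao inequality.

We may assume that $\inf G=0$ and that $\tau\le1$ is as small as we need in terms of $D$. We may also assume that $G$ is coercive. To see this, choose $w_0$ with $G(w_0)\le\tau/2$. The function $\tilde G=\frac12(G+K_{w_0}(\cdot-w_0))$ is coercive, $\tilde G-\Lambda$ is affine, and $\{\tilde G\le\inf\tilde G+\tau/4\}\subset\{G\le\tau\}$.

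Thus $\Omega=\{G\le\tau\}$ is a convex body. By the theorem of John (1948), there are affine coordinates in which
$$\{|w|\le1\}\subset\Omega\subset\{|w|\le D\}.$$
Let $Z$ be the score at the new origin, and let $\mathbf E$ be expectation there. Write
$$G(w)=G(0)+\langle\nabla G(0),w\rangle+K(w),\qquad K(w)=\log\mathbf Ee^{\langle Z,w\rangle}.$$
Since $0\le G\le\tau$ on $\Omega$, we have $|\nabla G(0)|\le\tau$. It follows that $K\le2\tau$ on the unit ball and $K\le(D+1)\tau$ on $\Omega$. If $w^*$ minimizes $G$, then $-w^*/D\in\Omega$. Convexity then gives
$$G(0)\le(1-4\eta)\tau,\qquad\eta=\frac1{4(D+1)}. \tag{16}$$
Also $\mathbf E(\cosh Z_i-1)\le e^{2\tau}-1$ for every coordinate $i$. Therefore
$$\mathbf E\big[e^{|Z|/\sqrt D};\,|Z|>\sqrt D\big]\le C\tau. \tag{17}$$

Put $\omega=1/\max\{1,|Z|\}$ and $\Psi(w)=\mathbf E_w[\omega Z]-\mathbf E[\omega Z]$. Its Jacobian matrix is $\nabla\Psi=\operatorname{Cov}_w(\omega Z,Z)$. Since $|\omega Z|\le1$, the Cauchy–Schwarz inequality shows that $\nabla\Psi\,I^{-1/2}$ is a contraction. Hence $|\det\nabla\Psi|\le J$. It remains to show that $\Psi(\Omega)$ contains a ball of radius $c\tau$.

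Fix $w\in\Omega$. Write $K=K(w)$ and $h=\langle Z,w\rangle-K$, so that $e^h$ is the likelihood ratio and $K=\mathbf E\varphi(h)$. We use Pinsker's inequality $\mathbf E|e^h-1|\le\sqrt{2K}$ and the elementary bound $h(e^h-1)\ge\max\{1,h\}\varphi(h)$. They give
$$\langle\Psi(w),w\rangle=\mathbf E[\omega(h+K)(e^h-1)]\ge\mathbf E[\omega\max\{1,h\}\varphi(h)]-\sqrt2K^{3/2}.$$
For $L\ge\sqrt D$, let $\mathcal E=\{|Z|>L,\ h<|Z|/L\}$. Outside $\mathcal E$ we have $\omega\max\{1,h\}\ge1/L$. On $\mathcal E$,
$$\varphi(h)\le e^{|Z|/L}+D|Z|+D+1 .$$
The ratio of the right side to $e^{|Z|/\sqrt D}$ tends to zero as $L\to\infty$, uniformly in $|Z|>L$. By (17), we can fix $L=L(D)$ so that $\mathbf E[\varphi(h);\mathcal E]\le\eta\tau$. For small $\tau$ we also have $\sqrt2LK^{3/2}\le\eta\tau$. Thus $L\langle\Psi(w),w\rangle\ge K-2\eta\tau$.

On $\partial\Omega$, (16) now gives
$$\langle L\Psi(w)+\nabla G(0),w\rangle\ge G(w)-G(0)-2\eta\tau\ge2\eta\tau .$$
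If $|f|<2\eta\tau/D$, the field $L\Psi+\nabla G(0)-f$ has positive inner product with $w$ on $\partial\Omega$. Its linear homotopy to the identity has no boundary zero. It therefore has Brouwer degree one and vanishes somewhere in $\Omega$. So $\Psi(\Omega)$ contains a ball of radius $2\eta\tau/(DL)$, and the area formula gives
$$\operatorname{Vol}(\Omega)\ge\int_\Omega|\det\nabla\Psi|\ge c\tau^D .\qquad∎$$

## Appendix B: Normal Approximation of the Density

We prove Lemma 7. By (6), we may assume that $\bar R$ exceeds a large constant. Use standard coordinates at $w$ and write $K=K_w$.

For complex $\zeta$ with $|\zeta|\le\bar R$, the inequality $|\varphi(z)|\le|z|^2e^{|z|}/2$ and (8) give
$$\sum_jT_j|\epsilon_j(\zeta)|\le(D+1)\bar R^2/2\le n/2 .$$
In particular $|\epsilon_j|\le1/2$ for every $j$. By (7), $K$ is holomorphic on this ball and $|K|\le(D+1)\bar R^2$. Cauchy's estimates give
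$$\|\nabla^3K\|\le C/\bar R,\qquad\|\nabla^4K\|\le C/\bar R^2\qquad(|\zeta|\le\bar R/2). \tag{18}$$
Let $k_3$ be the cubic Taylor term of $K$ at 0. Its coefficients are $O(1/\bar R)$.

We have $F_y(0)=\sup_\xi(\langle Z,\xi\rangle-K(\xi))$. For large $\bar R$, also $|K(\xi)-|\xi|^2/2|\le1$ on $|\xi|\le10$. If $|Z|>3$, the choice $\xi=3Z/|Z|$ gives $F_y(0)>2$, so $y$ does not contribute to $\sigma(w)$.

Suppose that $|Z|\le3$. Convexity gives $K(\xi)\ge4|\xi|$ for $|\xi|\ge10$, and hence $F_y(\xi)\ge F_y(0)+|\xi|$ there. This proves the two inequalities at the end of the lemma. By (18), $F_y$ has a minimizer $\hat\xi=Z+O(1/\bar R)$, and
$$F_y(0)=|Z|^2/2-k_3(Z)+O(\bar R^{-2}). \tag{19}$$
Substitute $\xi=\hat\xi+I(\hat\xi)^{-1/2}x$ in the integral defining $\rho(y)$. Only bounded $x$ contribute, and for these (18) gives
$$F_y=|x|^2/2+c_3(x)+O(\bar R^{-2}),\qquad J\,d\xi=\big(1+c_1(x)+O(\bar R^{-2})\big)dx .$$
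Here $c_1$ and $c_3$ are homogeneous polynomials of degrees 1 and 3, with coefficients $O(1/\bar R)$. After expanding $\chi$, the odd terms integrate to zero. Thus
$$\rho(y)=\rho_0+O(\bar R^{-2}),\qquad\rho_0=\int\chi(|x|^2/2)\,dx . \tag{20}$$

Let $\psi(t)=e^t\chi(t)$, $f_0(z)=\psi(|z|^2/2)$ and $f_1(z)=\psi'(|z|^2/2)k_3(z)$. By (19) and (20),
$$\sigma(w)=\rho_0^{-1}\,\mathbf E_w[f_0(Z)-f_1(Z)]+O(\bar R^{-2}).$$
For every real vector $t$,
$$\mathbf E_we^{i\langle t,Z\rangle}=e^{-|t|^2/2}\big(1-ik_3(t)\big)+O\big((1+|t|^6)\bar R^{-2}\big). \tag{21}$$
For $|t|\le\bar R^{1/3}$, this follows by expanding $e^{K(it)}$ with (18). For larger $t$, it holds because both the characteristic function and the main term are bounded.

The function $f_0$ is even and $\bar Rf_1$ is odd. Both are supported in $|z|\le2$, and each of their derivatives is bounded independently of the model. Fourier inversion and (21) therefore give
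$$\mathbf E_wf_0(Z)=\sigma_0\int f_0(z)e^{-|z|^2/2}dz+O(\bar R^{-2})=\sigma_0\rho_0+O(\bar R^{-2}),\qquad\mathbf E_wf_1(Z)=O(\bar R^{-2}).$$
Hence $\sigma(w)=\sigma_0+O(\bar R^{-2})$. Choosing $r_0$ large enough completes the proof. ∎
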